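# Restarted Exponential Learning Is Asymptotically Optimal among Stable Algorithms in Crowded Simplex Games

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study how efficient selfish learning is in the simplex game, where $N$ users with $S$ random strategies each respond to $M$ broadcast signals by connecting to one of $B$ wireless nodes. We fix $S$, $B$ and the node strengths, and let first $N\to\infty$ and then $\alpha=M(B-1)/N\to0$. If the users run exponential learning from a random start, with a number of restarts that is polylogarithmic in $1/\alpha$, then their frustration at any fixed time after this initial phase is $(1+o(1))\,\alpha/(4\log(1/\alpha))$. To leading order, no stable algorithm does better, even if it is centralized and knows every user's strategies. Here "stable" means that redrawing the responses to a small fraction of the signals barely changes the output. The best equilibrium, by contrast, has frustration at most $e^{-c/\alpha}$, so stable learners and stable planners miss it alike.

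*Index Terms*—Wireless networks, price of anarchy, exponential learning, minority game, algorithmic threshold

## I. Introduction

When many wireless users share a few access points with nobody in charge, the network's efficiency is decided by whatever the users manage to learn. Mertikopoulos and Moustakas [1] modelled this situation by the *simplex game*, an extension of the minority game [2], [3] to several nodes of unequal strength. They argued that exponential learning takes the users to the most efficient equilibrium, and they estimated its *frustration* (the mean square load imbalance) by a replica-symmetric calculation. Their estimate vanishes in crowded networks, where $\alpha=M(B-1)/N$ is small.

However, the calculations of De Martino and Marsili [4] indicate that such games have exponentially many equilibria and break replica symmetry. A Lyapunov function does not say which equilibrium is approached, and neither does the price of anarchy of [5]. Learning is known to beat worst-case bounds in some congestion and coordination games [6], [7], and computational hardness is known to limit the efficiency of equilibria in the worst case [8]. We know of no sharp estimate for what learning achieves in the random game of [1] with a fixed number of strategies.

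A fair benchmark for the users is a central planner who sees all their strategies but still has to search for a good profile. This planner faces a random vector balancing problem, and the optima of such problems are exponentially small [9]. For the closely related symmetric binary perceptron, Gamarnik, Kızıldağ, Perkins and Xu [10] proved a barrier for stable algorithms at the scale that corresponds to $\alpha/\log(1/\alpha)$; see [11] for recent developments. Building on [12], Huang, Sellke and Sun [13] characterized the reach of Lipschitz algorithms in Gaussian perceptron models. Such thresholds are usually attained by purpose-built algorithms. A notable exception is Sellke's theorem [14] on Langevin dynamics in pure spherical spin glasses.

Our main result is that selfish users attain the planner's threshold, including its leading constant. We recall the game in section II and define the learners and planners in section III. In section IV we show that, for small $\alpha$, *randomly started and restarted exponential learning brings the frustration down to* $(1+\varepsilon)\alpha/(4\log(1/\alpha))$ (theorem 9). In section V we show that *no stable algorithm gets below* $(1-\varepsilon)\alpha/(4\log(1/\alpha))$ (theorem 12), although exponentially better equilibria exist (proposition 14). The order of this barrier is to be expected from [10], [13]. What we add is a direct proof of the sharp constant for discrete strategies and any $S$, and the fact that uncoordinated learning meets it.

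Two restrictions should be stated at once. The barrier applies to the unmodified scheme of [1] at any fixed time, but the matching upper bound needs the random start and the restarts. Also, the barrier concerns stable algorithms, and not all polynomial-time ones.

The longer calculations are in the appendices. Throughout, $\alpha$ is small but fixed while $N\to\infty$, and $L=\log(1/\alpha)$. The symbols $o(1)$ and "w.h.p." (with probability tending to one) refer to $N\to\infty$, while $o_\alpha(1)$ refers to $\alpha\to0$. Constants $C,c>0$ depend only on $S$, $B$ and the strengths, unless a subscript indicates more. We omit immaterial integer parts.

## II. The Simplex Game

Fix $S,B\ge2$ and positive node strengths $y_1+\dots+y_B=1$. As in [1], nodes are represented by vectors $\mathbf q_r\in\mathbb R^{B-1}$ with $\mathbf q_r\cdot\mathbf q_l=-1+\delta_{rl}/y_r$. Strategy $s$ of user $i$ answers signal $m$ with a node $\mathbf c_{is}^m$, and these answers are independent with $\mathrm P(\mathbf c_{is}^m=\mathbf q_r)=y_r$. They are bounded, centered and have identity covariance [1, lemmas 2 and 17]. If the users pick strategies $s_1,\dots,s_N$, user $i$ receives $-\frac1N\mathbf c^m_{is_i}\cdot\sum_j\mathbf c^m_{js_j}$.

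Stacking the answers to all signals gives vectors $\mathbf c_{is}\in\mathbb R^D$, where $D=M(B-1)$ and $D/N\to\alpha$. Let $A$ be the $D\times NS$ matrix with these columns. For a mixed profile $p=(p_{is})$, put $\langle\mathbf c_i\rangle=\sum_sp_{is}\mathbf c_{is}$, and call $z(p)=Ap/D$ the *imbalance*. The frustration of [1] is

$$R(p)=\frac1{ND}\,\mathbf E_{s\sim p}\Big\|\sum_i\mathbf c_{is_i}\Big\|^2. \tag{1}$$

Up to the factor $(B-1)/N$, the signal-averaged payoff of strategy $s$ is

$$v_{is}(p)=-\frac1D\Big(\mathbf c_{is}\cdot\sum_{j\ne i}\langle\mathbf c_j\rangle+\|\mathbf c_{is}\|^2\Big). \tag{2}$$

By an *equilibrium* we mean a Nash equilibrium for these payoffs, which is a constrained correlated equilibrium in the language of [1]. The multilinear function

$$E(p)=\frac1{D^2}\Big(\sum_{i\ne j}\langle\mathbf c_i\rangle\cdot\langle\mathbf c_j\rangle+\sum_{i,s}p_{is}\big(2\|\mathbf c_{is}\|^2-D\big)\Big) \tag{3}$$

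is a potential, since $\partial E/\partial p_{is}=-(2v_{is}+1)/D$.

*Lemma 1:* The following hold w.h.p.

(a) $\|A\|^2\le CN$, and any $k$ columns of $A$ have squared operator norm at most $C(D+kL)$. Hence $\|Aw\|\le C\sqrt{k(D+kL)}$ whenever $\|w\|_\infty\le1$ and $\|w\|_1\le k$, for $k\ge1$.

(b) Uniformly in $p,i,s$, we have $R=\alpha E+o(1)$ and

$$v_{is}=p_{is}-1-\mathbf c_{is}\cdot z+o(1),\qquad E=\|z\|^2+\frac1D\sum_i\big(1-\|p_i\|^2\big)+o(1). \tag{4}$$

*Proof:* The columns are independent, centered, isotropic and uniformly subgaussian. A given set of $k$ columns therefore has operator norm at most $C(\sqrt D+\sqrt k+t)$ with probability $1-2e^{-t^2}$ [15, theorem 4.6.1]. For $k\ge\alpha D$ there are at most $e^{3kL}$ such sets, and any smaller set lies in one of size $\alpha D$. The vectors $w$ in (a) are convex combinations of $k$-sparse sign vectors. Part (b) holds because $\mathbf c_{is}\cdot\mathbf c_{is'}/D=\delta_{ss'}+o(1)$ uniformly, by Hoeffding's inequality. ∎

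## III. Learners and Planners

### A. Exponential Learning

In each round of the scheme of [1], a uniform signal is broadcast and user $i$ picks a strategy with probability proportional to $e^{U_{is}}$. He then adds to each score $U_{is}$ the payoff that $s$ would have earned, multiplied by $\Gamma/M$, where $\Gamma$ is the learning rate. If a round counts as $\gamma=\Gamma(B-1)/(NM)$ units of time, the mean dynamics are

$$\dot U_{is}=v_{is}(p),\qquad p_{is}=e^{U_{is}}\Big/\sum_{s'}e^{U_{is'}}. \tag{5}$$

These are the replicator dynamics, and along them

$$\dot E=-\frac2D\sum_i\mathrm{Var}_{p_i}(v_i)\le0. \tag{6}$$

Moreover, users cannot move without dissipating potential. Take a pure profile $\sigma$, and let $X$ be the sum of $1-p_{i\sigma_i}$ over any set of users. Since $\dot p_{i\sigma_i}$ is the covariance of $v_i$ with the indicator of $\sigma_i$, the Cauchy–Schwarz inequality gives $|\dot X|\le(XD|\dot E|)^{1/2}$. So, over a period of length $T$ in which $E$ drops by $\delta$,

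$$\sqrt X\ \text{ changes by at most }\ \sqrt{DT\delta}. \tag{7}$$

*Definition 2:* Let $\Delta=L^3$, $n_0=\lceil L^{16}\rceil$ and $T_\alpha=(n_0+1)\Delta$. In *restarted exponential learning*, all users follow (5) simultaneously, subject to these rules:

1) Until time $\Delta$ they use only strategies 1 and 2, starting from probabilities $p_{i1}(0)$ that are independent and uniform on $(0,1)$.
2) At each time $n\Delta$ with $1\le n\le n_0$, every user independently draws a strategy $\sigma_i^n$ from $p_i$. He resets its score to $L^2$ and his other $S-1$ scores to $0$.
3) After time $n_0\Delta$ there are no further interventions.

A restart needs no communication: a user forgets his records and keeps a preference for the last strategy he played.

### B. Stable Algorithms

*Definition 3:* An *algorithm* maps $A$ and an independent random seed to a mixed profile $p(A)$. For a set $I$ of signals, let $A^I$ be obtained by redrawing all answers to the signals in $I$. The algorithm is *stable* if, for every $\delta>0$, there is $\epsilon>0$ such that $\|p(A)-p(A^I)\|^2\le\delta N$ w.h.p., for every sequence of sets with $|I|\le\epsilon M$. Both runs use the same seed.

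There is no restriction on running time, or on how $\epsilon$ depends on $\delta$ and $\alpha$.

*Lemma 4:* Fix $\alpha$ and $t$. The profile $p(t)$ of exponential learning is a stable algorithm, with or without restarts, if the initial scores are independent of $A$. So is each $\sigma^n$. Furthermore, $p(t)$ changes by $o(\sqrt N)$ in probability if we drop the $o(1)$ from $v_{is}$ in (4), or if we use the round-by-round scheme with $\Gamma=o(N)$.

*Proof:* Let $A_I$ consist of the rows of the signals in $I$. Let $\tilde p$ use the same seed as $p$, but follow

$$\dot{\tilde U}=\tilde p-\mathbf 1-D^{-1}(A^{\mathsf T}A-A_I^{\mathsf T}A_I)\tilde p .$$

This process does not depend on $A_I$. Given $\tilde p$, the integral $\int_0^t\|A_I\tilde p\|^2$ is a sum of $|I|$ independent terms with mean $O(N)$ and variance $O(N^2)$, so it is at most $C_t\epsilon N^2$ w.h.p. By lemma 1 and Gronwall's inequality, between restarts $\|U-\tilde U\|/\sqrt N$ is at most $C_{\alpha,t}(d+\sqrt\epsilon+o(1))$, where $d$ is its starting value.

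At a restart, let each user invert his distribution function at the same uniform variable in both processes. W.h.p., at most $C\sqrt N\|p-\tilde p\|+o(N)$ draws differ. The number of restarts does not depend on $N$, so $\|p(t)-\tilde p(t)\|/\sqrt N$ is w.h.p. as small as we like when $\epsilon$ is small. The run on $A^I$ is close to the same $\tilde p$, which proves stability.

Taking $I=\emptyset$ shows that the $o(1)$ may be dropped. The round-by-round scheme adds a discretization error $o(\sqrt N)$ and a martingale. Since $\|A\|^2\le CN$, each coordinate of this martingale gains variance at most $C_\alpha\gamma^2N$ per round. By Doob's inequality, its maximal squared norm has mean at most $C_\alpha t\gamma N^2=o(N)$, and the same comparison applies. ∎

Stability also prevents the imbalance from concentrating on a single signal.

*Lemma 5:* The output of a stable algorithm satisfies $\|z(p)\|_\infty\to0$ in probability.

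*Proof:* Given $\delta$, cover the signals by boundedly many sets $I$ as in definition 3. The profile $p'=p(A^I)$ is independent of $A_I$, so $\|A_Ip'\|_\infty=o(N)$ w.h.p. by Hoeffding's inequality. Also $\|A(p-p')\|\le C\sqrt\delta N$ w.h.p. ∎

## IV. Evolution and Efficiency

By (4), a user who plays strategy 1 gains by switching to strategy 2 when $(\mathbf c_{i1}-\mathbf c_{i2})\cdot z>1$. For a fixed $z$, this happens to a fraction of roughly $\exp(-1/(4\|z\|^2))$ of the users. Discontented users thus outnumber the $D$ degrees of freedom of $z$ when $\|z\|^2>1/(4L)$.

The difficulty is that the users create $z$ themselves. Early on, they might align with some direction as a crowd and leave nobody to oppose an imbalance along it. The next lemma, proved in appendix A, rules this out. Let $\mathcal I=\{i:p_{i1}(0)\ge0.9\}$. This set is independent of $A$ and has at least $N/11$ elements w.h.p.

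*Lemma 6:* For small $\alpha$, there is a time $t_*\le2L$ at which the process of definition 2 satisfies, w.h.p.,

$$E\le CL^{10}\qquad\text{and}\qquad\sum_{i\in\mathcal I}(1-p_{i1})\le CDL .$$

The set $\mathcal I$ contains opponents to every spread-out imbalance above the threshold:

*Lemma 7:* Let $0<\varepsilon\le1$ and $\delta_N\to0$, and let $\alpha$ be small in terms of $\varepsilon$. W.h.p., for every $z$ with $\|z\|^2\ge(1+\varepsilon)/(4L)$ and $\|z\|_\infty\le\delta_N$, at least $D\alpha^{-\varepsilon/6}$ users of $\mathcal I$ satisfy

$$(\mathbf c_{i1}-\mathbf c_{i2})\cdot z\ge1+\varepsilon/5. \tag{8}$$

*Proof:* By rescaling, assume $\|z\|^2=(1+\varepsilon)/(4L)$. The set of such $z$ contains an $\alpha$-net with at most $e^{CDL}$ points. At a net point, the Berry–Esseen theorem shows that $(\mathbf c_{i1}-\mathbf c_{i2})\cdot z$ is asymptotically normal with variance $2\|z\|^2$, uniformly over the net. It exceeds $1+\varepsilon/4$ with probability at least $c\alpha^{1-\varepsilon/5}/\sqrt L$, because $(1+\varepsilon/4)^2\le(1+\varepsilon)(1-\varepsilon/5)$.

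By Chernoff's bound, at least $cD\alpha^{-\varepsilon/5}/\sqrt L$ users of $\mathcal I$ exceed this level, except with probability $\exp(-cD\alpha^{-\varepsilon/5}/\sqrt L)$. This beats the size of the net. Since $\|A\|^2\le CN$, moving $z$ by $\alpha$ changes the left side of (8) by more than $\varepsilon/20$ for at most $CN\alpha^2/\varepsilon^2\le D$ users. ∎

*Lemma 8:* Assume the event of lemma 1, with $\alpha$ small and $N$ large. Suppose that a restart draws a profile $\sigma$ in which $D$ users play strategy 1 and satisfy (8) for $z=z(\sigma)$. Then $E$ drops by at least $L^{-5}$ during the next $\Delta$ units of time.

*Proof:* Suppose not. The sum $\sum_i(1-p_{i\sigma_i})$ starts below $NSe^{-L^2}$, so by (7) it stays below $2D/L^2$. Lemma 1(a) then gives $\|z(p)-z(\sigma)\|\le C/L$ throughout the period.

Among the $D$ given users, let $\mathcal J$ consist of those who end the period with $p_{i1}>1/2$. Then $|\mathcal J|\ge D/2$ and $\|\sum_{\mathcal J}(\mathbf c_{i1}-\mathbf c_{i2})\|\le CD\sqrt L$. By (4) and (8), the average of $U_{i2}-U_{i1}$ over $\mathcal J$ grows at rate at least $\varepsilon/5-C/\sqrt L-o(1)\ge\varepsilon/6$. It ends above $\varepsilon L^3/6-L^2>0$, contrary to the definition of $\mathcal J$. ∎

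*Theorem 9 (Efficiency of Learning):* For every $\varepsilon>0$ and all sufficiently small $\alpha$, restarted exponential learning satisfies w.h.p.

$$\sup_{t\ge T_\alpha}R(p(t))\le(1+\varepsilon)\,\frac{\alpha}{4\log(1/\alpha)}. \tag{9}$$

*Proof:* We may assume $\varepsilon\le1$. First, restarts are harmless. As $E$ is multilinear, drawing $\sigma^n$ preserves its mean. By the Efron–Stein inequality, the variance is at most $CD^{-2}\max_\sigma\sum_{i,s}v_{is}(\sigma)^2=o(1)$. The new mixed profile is within $Ce^{-L^2}\sqrt N$ of $\sigma^n$, which changes $E$ by at most $C\alpha^{-2}e^{-L^2}+o(1)$. So w.h.p. each restart raises $E$ by at most $\alpha$. Likewise, it raises $X=\sum_{i\in\mathcal I}(1-p_{i1})$ by at most $D$.

Since $E\ge-o(1)$, lemma 6 shows that the total potential dissipated after time $t_*$ is at most $CL^{10}$. By (7), we get $X\le CDL^{32}$ up to time $T_\alpha$. Thus each $\sigma^n$ assigns strategy 1 to all but $CDL^{32}$ users of $\mathcal I$. By lemmas 4 and 5, we also have $\|z(\sigma^n)\|_\infty\le\delta_N$ w.h.p., for some $\delta_N\to0$.

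Suppose that $\|z(\sigma^n)\|^2\ge(1+\varepsilon)/(4L)$ for every $n\le n_0$. As $\alpha^{-\varepsilon/6}\gg L^{32}$, lemmas 7 and 8 apply at every restart. The dissipation is then at least $n_0L^{-5}\ge L^{11}$, which is impossible. Hence some $\sigma^n$ has $E(\sigma^n)\le(1+\varepsilon)/(4L)+o(1)$. From then on, $E$ can rise by at most $n_0\alpha\le\varepsilon/(4L)$ in total. Lemma 1(b) gives (9) with $2\varepsilon$ in place of $\varepsilon$. ∎

## V. The Price of Anarchy

### A. A Barrier for Stable Planners

We will correct the squared imbalance by an explicit function, so that it cannot decrease at second order along many nearly orthogonal directions at once. A stable algorithm then supplies such directions. The use of a hierarchy of resampled instances comes from Huang and Sellke [12], and the use of nearly orthogonal vectors to obtain uniform concentration comes from Subag [16].

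Let $\beta=\alpha/L^2$ and $b^2=4/(1-\frac1{2\sqrt L})$. For $x\in[0,1]$, define

$$\psi(x)=b\sqrt{\log(1+x/\beta)+\sqrt L},\qquad f(x)=(x+\beta)\big(\psi(x)-\psi(1)\big)\le0 .$$

Put $\Theta=\psi(1)+S+1$ and $h_0=S\beta\psi(1)$. Then $\Theta^2=(4+o_\alpha(1))L$ and $h_0=o_\alpha(1)\,\alpha/\Theta$. For a probability vector $q\in\mathbb R^S$, set

$$h(q)=\frac\Theta2\big(1-\|q\|^2\big)+\sum_sf(q_s)+h_0. \tag{10}$$

*Lemma 10:* For small $\alpha$, we have $f''>0$ and $\sum_s\|e_s-q\|^2/f''(q_s)\le h(q)$, where the $e_s$ are the standard basis vectors. In particular, $h\ge0$.

*Proof:* With $\ell=\psi^2/b^2\ge\sqrt L$, differentiation gives $f''=b(1-\frac1{2\ell})/(2(x+\beta)\sqrt\ell)$. Hence

$$2/f''(x)\le(x+\beta)\psi(x)=(x+\beta)\psi(1)+f(x).$$

Since $\psi$ is concave and $(x+\beta)\psi'\le1$, we also have $|f(x)|\le1-x$. Write $\mu=1-\|q\|^2$, so that $\frac12\|e_s-q\|^2=1-q_s-\mu/2\in[0,1]$. The sum in the lemma is then at most

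$$\psi(1)\Big(\frac\mu2+S\beta\Big)+\sum_sf(q_s)+\sum_s(1-q_s)\Big(q_s+\frac\mu2\Big).$$

The last sum equals $(S+1)\mu/2$, so this expression is $h(q)$. ∎

Extend $f$ to $\mathbb R$ by keeping $f''$ constant beyond each endpoint. Call $w$ a *displacement* if each $w_i\in[-1,1]^S$ has zero sum, and let

$$\bar h(p)=\frac1N\sum_ih(p_i),\qquad J(p,w)=\frac1N\sum_{i,s}\big[f(p_{is}+w_{is})-f(p_{is})-f'(p_{is})w_{is}\big].$$

The next lemma is proved in appendix B.

*Lemma 11:* Let $A_0$ consist of the rows of a fixed set of signals, $(\alpha_0+o(1))N$ rows in all. For any $r,\rho,\theta>0$ there is $k$ such that the following holds w.h.p. For every profile $p$, and all displacements $w^1,\dots,w^k$ with $|w^a\cdot w^{a'}|\le N/k$ for $a\ne a'$, at least one $w=w^a$ satisfies

$$\frac{\|A_0w\|^2}{N^2}+2\rho J(p,w)\ge2r\sqrt{\frac{\alpha_0}N}\,\|w\|-r^2-\frac{r^2}\rho\bar h(p)-C_\alpha\frac{r^3}{\rho^2}-\theta. \tag{11}$$

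*Theorem 12 (Barrier for Planners):* For every $\varepsilon>0$ and all sufficiently small $\alpha$, every stable algorithm satisfies w.h.p.

$$R(p(A))\ge(1-\varepsilon)\,\frac{\alpha}{4\log(1/\alpha)}. \tag{12}$$

*Proof:* Let $\varepsilon<1$ and $\eta=\varepsilon/4$. Suppose that the algorithm *succeeds*, meaning that it violates (12), with probability at least $\pi_0>0$ along a subsequence.

*Step 1: A family of games.* Freeze the seed and a fraction $1-\eta$ of the signals. Call the frozen rows $A_0$, and put $\alpha_0=(1-\eta)\alpha$. Given $\delta>0$, split the other signals into a bounded number $n$ of blocks, so that redrawing one block moves the output by at most $\delta\sqrt N$ w.h.p. Draw $K$ independent copies of each block. Every $u\in\{1,\dots,K\}^n$ then specifies a game $A(u)$ and an output $p(u)$.

By Jensen's inequality, applied to one block at a time, the algorithm succeeds in all these games with probability at least $\pi_0^{K^n}$. W.h.p., lemma 1 holds in all of them, and outputs whose indices differ in one coordinate are within $\delta\sqrt N$.

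If $u$ and $u'$ differ in every coordinate, the unfrozen rows of $A(u)$ are independent of $p(u')$. As $\|p(u')\|^2\ge N/S$, we get $\|A(u)p(u')\|^2\ge\eta DN/(2S)$ w.h.p. Success gives $\|A(u)p(u)\|^2\le\alpha DN$. For small $\alpha$, lemma 1(a) therefore implies

$$\|p(u)-p(u')\|^2\ge c\eta\alpha N. \tag{13}$$

*Step 2: Passing to the limit.* Enumerate the positive rational triples $(r,\rho,\theta)$. For each $K$, choose a large $N$ and a realization in which all the events of step 1 occur and lemma 11 holds for the first $K$ triples.

Fix a free ultrafilter on $\mathbb N$; all limits below are taken along it. Let $\mathcal H$ be the ultraproduct of the spaces $\mathbb R^{NS}$, that is, the Hilbert space of sequences $x=(x_K)$ of size $O(\sqrt N)$, with $|x|^2=\lim\|x_K\|^2/N$ and null sequences identified with $0$. Sequences of profiles form a closed, bounded, convex set $\mathcal C$. It contains a point $p(u)$ for every $u\in\mathbb N^n$. The functions $\bar h$ and $J$ pass to the limit, and $N^{-2}\|A_0x\|^2$ becomes a bounded quadratic form $\mathcal Q(x)\ge0$.

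For $x\in\mathcal C$, put $\mu(x)=1-|x|^2$, $\rho_*=\alpha_0/\Theta$, and

$$\rho(x)=\rho_*e^{-\Theta^2\mu(x)/(2\alpha_0)},\qquad\Psi=\mathcal Q+2\rho\bar h+(\rho_*-\rho)^2. \tag{14}$$

*Step 3: Semicontinuity.* Let $x$ and $x_l=x+w_l$ lie in $\mathcal C$, where $w_l\to0$ weakly and $d=\lim|w_l|^2\le\delta^2$. We claim that

$$\lim\Psi(x_l)\ge\Psi(x)-C_\alpha\delta d. \tag{15}$$

For all $r,\rho'>0$, we have

$$\lim\big[\mathcal Q(w_l)+2\rho'J(x,w_l)\big]\ge2r\sqrt{\alpha_0d}-r^2-\frac{r^2}{\rho'}\bar h(x)-C_\alpha\frac{r^3}{\rho'^2}. \tag{16}$$

Otherwise, for some rational triple, weak convergence would let us pick $k$ of the $w_l$ that strictly violate (11) and have pairwise inner products of absolute value below $1/k$. Their representatives would contradict lemma 11.

Now write $\rho=\rho(x)$, which is bounded below in terms of $\alpha$. Choose $r=\rho\Theta\sqrt{d/\alpha_0}$ and $\rho'=\lim\rho(x_l)$. Since $\mu(x_l)\to\mu(x)-d$, we have $\rho'=\rho+r^2/(2\rho)+O(d^2)$, with constants depending on $\alpha$. Terms linear in $w_l$ vanish in the limit, so (10) shows that $\lim\Psi(x_l)-\Psi(x)$ equals the left side of (16) plus

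$$2(\rho'-\rho)\bar h(x)-\rho'\Theta d+(\rho_*-\rho')^2-(\rho_*-\rho)^2=\frac{r^2}\rho\bar h(x)-2\rho\Theta d+r^2+O(d^2).$$

As $2r\sqrt{\alpha_0d}=2\rho\Theta d$, all terms of order $d$ cancel against (16). The remainder is $O(d^{3/2})$, which proves (15).

*Step 4: Comparing the two ends.* Let $x_n(u)=p(u)$, and let $x_{l-1}(u_1,\dots,u_{l-1})\in\mathcal C$ be the weak limit of $x_l(u_1,\dots,u_l)$ in $u_l$. Weak limits do not increase distances. So changing one index moves $x_l$ by at most $\delta$, and $|x_l-x_{l-1}|\le\delta$. By (15), the function $\Psi+C_\alpha\delta|\cdot|^2$ at $x_{l-1}$ is at most its limit along $x_l$. Therefore

$$\Psi(x_0)\le\sup_u\Psi(p(u))+C_\alpha\delta. \tag{17}$$

By (13), the inner product of $p(u)$ and $p(u')$ is at most $1-c\eta\alpha$ when all their indices differ. Taking limits in $u'$ and then in $u$ gives $\mu(x_0)\ge c\eta\alpha$. Thus $\rho(x_0)\le\rho_*e^{-c\eta L}$, and

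$$\Psi(x_0)\ge(1-o_\alpha(1))\rho_*^2\ge\big(1-\tfrac\varepsilon2-o_\alpha(1)\big)\frac{\alpha^2}{4L}.$$

At the other end, put $a=\Theta^2\mu/(2\alpha_0)$. From $\bar h\le\Theta\mu/2+h_0$ and $(1-e^{-a})^2\le a(1-e^{-a})$, we get

$$\Psi\le\mathcal Q+\alpha_0\mu e^{-a}+2\rho_*h_0+\tfrac12\alpha_0\mu(1-e^{-a})\le\mathcal Q+\alpha\mu+2\rho_*h_0 .$$

By lemma 1(b) and success, $\mathcal Q+\alpha\mu\le(1-\varepsilon)\alpha^2/(4L)$ at every $p(u)$. Also $\rho_*h_0=o_\alpha(1)\alpha^2/L$. This contradicts (17) once $\alpha$, and then $\delta$, is small. ∎

### B. Learning, Planning and the Optimum

By lemma 4, the learners are themselves a stable algorithm. Theorems 9 and 12 thus combine to give:

*Theorem 13 (The Price of Learning):* For every $\varepsilon>0$, all sufficiently small $\alpha$ and every fixed $t\ge T_\alpha$, restarted exponential learning satisfies w.h.p.

$$1-\varepsilon\le\frac{4\log(1/\alpha)}{\alpha}\,R(p(t))\le1+\varepsilon .$$

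This also holds for the round-by-round scheme with $\Gamma=o(N)$. For any stable algorithm, w.h.p. the learners' frustration is at most $1+\varepsilon$ times that of its output.

The best equilibrium, whose frustration is the price of anarchy as defined in [1], lies far below this level. We prove the following in appendix C.

*Proposition 14:* For small $\alpha$, w.h.p. the game has a pure equilibrium with $R\le e^{-c/\alpha}$.

In particular, the original scheme of [1], with zero initial scores and no restarts, misses the best equilibrium by a factor exponential in $1/\alpha$ at every fixed time of (5).

## VI. Conclusions

In a crowded simplex game, the frustration of restarted exponential learning is $\alpha/(4\log(1/\alpha))$ to leading order. This value shares two features predicted in [1] for the best equilibrium: it ignores the node strengths, and it involves $M$ and $B$ only through $M(B-1)$. It is also independent of the fixed number $S$ of strategies. Although it is exponentially worse than the optimum, handing the network to a stable central planner would gain nothing at leading order.

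We have not proved the sharp upper bound without restarts. For $S=2$ and the random start, lemma 6 and theorem 12 place the frustration of the unrestarted dynamics between $c\alpha/L$ and $C\alpha L^{10}$ at fixed times $t\ge2L$. Our lower bounds also leave open the limit $t\to\infty$ at fixed $N$.

## Appendix A
### Absence of Crowds before the First Restart

We prove lemma 6. By lemma 4, we may drop the $o(1)$ from $v_{is}$. In this appendix, $t$ denotes half the time of the main text and $z$ denotes $\sqrt2$ times the imbalance. Put

$$a_i=\frac{\mathbf c_{i1}-\mathbf c_{i2}}{\sqrt2},\qquad g_i=-a_i\cdot z,\qquad w_i=\sinh\frac{U_{i1}-U_{i2}}2 .$$

With $F(w)=w(1+w^2)^{-3/2}$ and $H(w)=(1+w^2)^{-1}$, the dynamics read

$$\dot w_i=w_i+g_i\sqrt{1+w_i^2},\qquad D\dot z=\sum_ia_i\big[F(w_i)+H(w_i)g_i\big]. \tag{18}$$

The $w_i(0)$ have density $\frac12(1+w^2)^{-3/2}$, and $\|z(0)\|\le2\alpha^{-1/2}$ w.h.p. We compare $w_i$ with the solution of $\dot\eta_i=\eta_i+g_i$, namely

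$$\eta_i=e^t\big(w_i(0)-a_i\cdot Y\big),\qquad Y=\int_0^te^{-r}z(r)\,dr .$$

Its advantage is that it depends on the past only through the single vector $Y$. We work up to time $t_0=L-10\log L$ and write $k=Ne^{-t}$, so that $k\ge cDL^{10}$.

*Uniform estimates.* Define

$$P(\eta)=3^{-3/4}|\eta|^{3/2}(1+2\eta^2)(1+\eta^2)^{-5/2},\qquad Q(\eta)=(1+\eta^2)^{-3/4},$$

and treat $Y$ for the moment as a free parameter. W.h.p., for all $t\le t_0$, $\|Y\|\le1$, unit vectors $e$, $j\in\{0,1,2\}$ and $\phi\in\{F,H,P,Q\}$,

$$\Big|\sum_i(a_i\cdot e)^j\phi(\eta_i)-\mathbf 1_{j\ne1}\,N\,\mathbf E\phi(e^tw_1(0))\Big|\le C\big(k\|Y\|+\sqrt{kDL}\big). \tag{19}$$

Indeed, each $\phi$ is integrable and the initial density is Lipschitz, so the mean of the sum is within $Ck\|Y\|$ of the stated value. Given $a_i$, the density of $\eta_i$ is at most $e^{-t}$, so the $l$-th absolute moment of a summand is at most $C^ll!\,e^{-t}$. Bernstein's inequality then gives (19) on an $\alpha^3$-net of the triples $(t,Y,e)$, which has at most $e^{CDL}$ points.

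To leave the net, note that $\phi$, $\phi'$ and $\eta\phi'(\eta)$ are bounded, and that $\sum_i(a_i\cdot e)^2\le CN$. By lemma 1(a), moving $Y$ by $\alpha^3$ changes $a_i\cdot Y$ by at most $C\alpha^3\sqrt L$ for all but $D$ users, and these $D$ users contribute at most $CDL$. The total error is at most $CDL$, which proves (19).

Let $\kappa(t)=N\mathbf EH(e^tw_1(0))$, so that $ck\le\kappa\le Ck$. The ratio $P/H$ increases with $|\eta|$, while the density of $e^tw_1(0)$ decreases. Chebyshev's association inequality therefore gives

$$\frac{N\mathbf EP(e^tw_1(0))}{\kappa}\le\frac{\int P}{\int H}=\frac{3^{-3/4}\,\frac{11}6\,\mathrm{Beta}(\frac54,\frac14)}{\pi}=\frac{2.982\ldots}\pi<0.96. \tag{20}$$

*An envelope for the imbalance.* For a large constant $\Lambda$, put

$$\zeta(t)=L^2\sqrt\alpha\;e^{t/2+\Lambda\min(t,\Lambda)},\qquad\zeta_0(t)=3\alpha^{-1/2}\exp\Big(-\frac1{2D}\int_0^t\kappa\Big).$$

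On $[0,t_0]$ we have $\zeta\le C_\Lambda L^{-3}$ and $k\zeta\ge cL^2\sqrt{kD}$. Also $\int_0^{t_0}\zeta_0\le C\sqrt\alpha$. We claim that $\|z\|<\zeta+\zeta_0$ on this interval.

Suppose that the weak inequality holds up to a time $t$. Since $\zeta(r)\le e^{-(t-r)/2}\zeta(t)$ for $r\le t$, we get

$$\|Y\|\le\frac{3\zeta(t)}\Lambda,\qquad\int_0^te^{-(t-r)/2}\|z(r)\|\,dr\le(1+o_\alpha(1))\zeta(t), \tag{21}$$

as well as $\int_0^r\|z\|\le3\zeta(r)$. By lemma 1(a), for each $r\in\{1,\dots,\lfloor t\rfloor,t\}$, fewer than $D$ users have $\int_0^r|g_i|>C\sqrt L\,\zeta(r)$. Call these users *bad*; there are at most $DL$ of them. For small $\alpha$, every other user satisfies

$$\int_0^r|g_i|\le\omega(r):=L\zeta(r)\quad\text{for all }r\le t. \tag{22}$$

*A single good user.* Drop the index $i$, write $w,\eta,\omega$ for the values at time $t$, and allow constants in this paragraph to depend on $\Lambda$. By (18), $|\frac d{dr}(e^{-r}w(r))|\le|g|(e^{-r}+e^{-r}|w(r)|)$. Integration by parts and (22) give $\int_r^te^{-r'}|g|\,dr'\le Ce^{-r}\omega(r)$. So Gronwall's inequality, run backwards from $t$, yields

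$$|w(r)|\le e^\omega e^{-(t-r)}|w|+C\omega(r).$$

Let $\chi(x)=\sqrt{1+x^2}-1$, so that $w-\eta=\int_0^te^{t-r}g(r)\chi(w(r))\,dr$. We have $\chi(x+x')\le\chi(x)+xx'+x'^2$ for $x,x'\ge0$, and $e^{t-r}\omega(r)^2\le\omega^2$. Hence

$$|w-\eta|\le\int_0^te^{t-r}|g(r)|\,\chi\big(e^\omega e^{-(t-r)}|w|\big)\,dr+C\omega^2(1+|w|).$$

The bound $\chi(x)\le|x|$ now gives $|w-\eta|\le C\omega(1+|\eta|)$, and so $H(w)=(1+O(\omega))H(\eta)$. We also have $\chi(x)\le3^{-3/4}|x|^{3/2}$, which reduces to $(\chi-1)^2(\chi+8)\ge0$. With $G=\int_0^te^{-(t-r)/2}|g|\,dr\le\omega$, it gives

$$|w-\eta|\le3^{-3/4}|\eta|^{3/2}G+C\omega^2(1+|\eta|)^{3/2}.$$

Since $|F'(x)|\le(1+2x^2)(1+x^2)^{-5/2}$, we conclude that

$$|F(w)-F(\eta)|\le P(\eta)\,G+C\omega^2Q(\eta). \tag{23}$$

*Closing the estimate.* Suppose that $t$ is the first time with $\|z\|=\zeta+\zeta_0$, and let $e=z/\|z\|$. By the Cauchy–Schwarz inequality and (19)–(21),

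$$\sum_i|a_i\cdot e|\,P(\eta_i)G_i\le(0.96+o_\alpha(1))\kappa\zeta .$$

By (19) and (21), $|\sum_i(a_i\cdot e)F(\eta_i)|\le(C/\Lambda+o_\alpha(1))\kappa\zeta$, where $C$ does not depend on $\Lambda$. We fix $\Lambda$ so that $C/\Lambda\le0.01$. The last term of (23) contributes $O(k\omega^2)=o_\alpha(1)\kappa\zeta$. Over the bad users, both $\sum|a_i\cdot e|$ and $\sum(a_i\cdot e)^2$ are at most $CDL^2$, which is negligible next to $\kappa\zeta$. Finally, (19) gives $\sum_iH(w_i)(a_i\cdot e)^2\ge0.99\kappa$. Thus (18) implies

$$D\frac d{dt}\|z\|\le0.98\kappa\zeta-0.99\kappa(\zeta+\zeta_0)<D\dot\zeta_0 .$$

As $\zeta$ is increasing, this is impossible at a first contact, and the claim follows.

At time $t_0$ we therefore have $\|z\|\le1$ and $\sum_iH(w_i)\le Ck+DL\le CDL^{10}$. Since $1-\|p_i\|^2=H(w_i)/2$, this bounds $E$. A good user of $\mathcal I$ has $w_i(0)\ge4/3$ and $|a_i\cdot Y|\le\omega$. Hence $w_i(t_0)\ge e^{t_0}/2$, and $1-p_{i1}\le C\alpha^2L^{20}$. Adding the bad users proves lemma 6 with $t_*=2t_0$. ∎

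## Appendix B
### Nearly Orthogonal Displacements

We first pass to Gaussian strategies by Lindeberg's method, as used for similar models in [17].

*Lemma 15:* Fix $k$. Let $\pi_N$ be deterministic functions of $w^1,\dots,w^k\in[-1,1]^{NS}$, bounded below and allowed to take the value $+\infty$. Put

$$\Phi(A_0)=\inf\Big[N^{-2}\sum_a\|A_0w^a\|^2+\pi_N(w^1,\dots,w^k)\Big].$$

Let $G$ be a standard Gaussian matrix of the same shape as $A_0$. If $\Phi(G)\ge x$ w.h.p., then $\Phi(A_0)\ge x-\theta$ w.h.p. for every $\theta>0$. The analogous statement holds for upper bounds.

*Proof:* Round the $w^a$ to a fine grid, and replace $\pi_N$ by its infimum on each cell. Both matrices have norm $O(\sqrt N)$ w.h.p., so this changes $\Phi$ arbitrarily little and leaves $e^{O(N)}$ candidates. Up to an error $O(1/\tau)$, we may then replace $\Phi$ by

$$\Phi_\tau=-\frac1{\tau N}\log\sum\exp\Big(-\tau\sum_m\|X_m\|^2-\tau N\pi_N\Big),$$

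where $X_m$ collects the coordinates of the vectors $A_0w^a/\sqrt N$ that belong to signal $m$.

Let $\varphi$ have three bounded derivatives. The third derivatives of $\varphi(\Phi_\tau)$ with respect to one answer $\mathbf c^m_{is}$ are $O(N^{-5/2})$ times the Gibbs average of $1+\|X_m\|^3$. By Chebyshev's association inequality, this average only increases if we remove the factor $e^{-\tau\|X_m\|^2}$ from the Gibbs weights. The new weights are independent of the answers to signal $m$, so the new average has bounded expectation.

The first two moments of $\mathbf c^m_{is}$ are those of a standard Gaussian. Replacing the $O(N^2)$ answers one at a time thus changes $\mathbf E\varphi(\Phi_\tau)$ by $O(N^{-1/2})$. Smooth step functions $\varphi$ give the lemma. ∎

We also need Gordon's inequality [18]. If $w$ ranges over a compact set, $\pi$ is continuous, and $g_0,g,\xi$ are standard Gaussians of the appropriate dimensions, independent of each other and of $G$, then

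$$\mathbf E\min_w\big[\|Gw\|+g_0\|w\|+\pi(w)\big]\ge\mathbf E\min_w\big[\|g\|\,\|w\|-\xi\cdot w+\pi(w)\big].$$

*Proof of lemma 11:* Fix $p$. Let $\Xi_p(G)$ be the minimum, over all admissible $k$-tuples, of the average over the tuple of

$$\frac{2r}N\|Gw\|+2\rho J(p,w)-2r\sqrt{\frac{\alpha_0}N}\,\|w\| .$$

This is at least the minimum over a single displacement, so Gordon's inequality gives

$$\mathbf E\,\Xi_p\ge-2\rho\,\mathbf E\max_w\Big[\frac r{\rho N}\,\xi\cdot w-J(p,w)\Big]-o(1).$$

Because $\sum_sw_{is}=0$, we may replace $\xi_{is}$ by $\xi_{is}-p_i\cdot\xi_i$, whose variance is $\|e_s-p_i\|^2$. We then maximize over each $w_{is}\in\mathbb R$ separately. Since $f''$ is Lipschitz and bounded away from $0$ and $\infty$,

$$\sup_w\big[xw-f(q+w)+f(q)+f'(q)w\big]\le\frac{x^2}{2f''(q)}+C_\alpha|x|^3 .$$

Lemma 10 now yields $\mathbf E\,\Xi_p\ge-r^2\bar h(p)/\rho-C_\alpha r^3/\rho^2-o(1)$, uniformly in $p$.

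The Gram matrix of an admissible tuple has norm at most $(S+1)N$. So $\Xi_p$ is $Cr/\sqrt{kN}$-Lipschitz in the entries of $G$, and it falls $\theta/8$ below its mean with probability at most $\exp(-ckN\theta^2/r^2)$. Both $J$ and $\bar h$ are $C_\alpha$-Lipschitz in $p$ for the sup norm. It therefore suffices to control a grid of $e^{O(N)}$ profiles whose mesh does not depend on $k$, and for large $k$ a union bound does so.

Finally, $\|Gw\|^2/N^2\ge2r\|Gw\|/N-r^2$. Hence, for $G$, the average of (11) over the tuple holds w.h.p. with $\theta/2$ in place of $\theta$, for all profiles and all admissible tuples. Lemma 15 transfers this to $A_0$, with the infimum over $p$ absorbed into $\pi_N$. ∎

## Appendix C
### The Best Equilibrium

We prove proposition 14 by a second moment argument in the spirit of [9], followed by concentration. A pure minimizer of $E$ is an equilibrium. By lemmas 1 and 15, it is therefore enough to find a pure profile with $R\le e^{-c/\alpha}$ when the strategies are Gaussian. Using only strategies 1 and 2, we have $R=\|W+\sum_i\sigma_ia_i\|^2/(2ND)$. Here $\sigma_i=\pm1$, the $a_i$ are independent standard Gaussian vectors, and $W\sim\mathcal N(0,N\,\mathrm{Id})$ is independent of them.

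Let $w$ be fixed with $\|w\|^2\le rD^2$, and take $n=\nu D$ fresh vectors $a_i$, where $\nu\ge2$. We claim that w.h.p.

$$\min_\sigma\Big\|w+\sum_{i\le n}\sigma_ia_i\Big\|^2\le C\big[e^{-\nu/2}(\nu^2+r)+r^2/\nu^2\big]D^2. \tag{24}$$

Put $\epsilon=2e^{-\nu/2}$ and $\theta=\|w\|^2/(n(1+\epsilon))\le rD/\nu$, and let

$$Z=\sum_\sigma\exp\Big(-\frac1{2\epsilon n}\Big\|w+\sum_i\sigma_ia_i\Big\|^2\Big).$$

Gaussian integration gives $\mathbf EZ=2^n(\epsilon/(1+\epsilon))^{D/2}e^{-\theta/2}$. For two sign vectors with overlap $q$, put $x=q/(1+\epsilon)$. The expected product of their terms, divided by the product of their expectations, is

$$(1-x^2)^{-D/2}e^{\theta x/(1+x)}\le e^{nq^2/4+\theta|q|},$$

because $-\log(1-x^2)\le q^2\log(2/\epsilon)$ by convexity. Each overlap has probability at most $e^{-nq^2/2}$, so $\mathbf EZ^2\le(n+1)e^{\theta^2/n}(\mathbf EZ)^2$.

By the Paley–Zygmund inequality, $Z\ge\mathbf EZ/2$ with probability at least $e^{-\theta^2/n}/(4n+4)$. On this event, the minimum in (24) is at most $\epsilon n(D\nu/2+\theta+2)$. The square root of the minimum is a $\sqrt n$-Lipschitz function of the $a_i$. By Gaussian concentration, w.h.p. it exceeds the square root of this bound by at most $\sqrt2\,\theta+o(D)$. This proves (24).

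Apply (24) to $w=W$ with half of the users, so that $r=2/\alpha$ and $\nu=1/(2\alpha)$. The residual has $r\le C_0$, an absolute constant. Split the other half into groups with $\nu=\nu_0,2\nu_0,4\nu_0,\dots$, putting any leftover users in the last group. If $\nu_0$ is a large enough constant, (24) shows that a residual with $r\le C_0e^{1-\nu/\nu_0}$ before a group has $r\le C_0e^{1-2\nu/\nu_0}$ after it; enlarging the group only improves this bound. The last group has $\nu\ge c/\alpha$, and the proposition follows. ∎

## References

[1] P. Mertikopoulos and A. L. Moustakas, "Correlated anarchy in overlapping wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 26, no. 7, 2008.

[2] D. Challet and Y.-C. Zhang, "Emergence of cooperation and organization in an evolutionary game," *Physica A*, vol. 246, 1997.

[3] M. Marsili, D. Challet, and R. Zecchina, "Exact solution of a modified El Farol's bar problem: Efficiency and the role of market impact," *Physica A*, vol. 280, 2000.

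[4] A. De Martino and M. Marsili, "Replica symmetry breaking in the minority game," *J. Phys. A*, vol. 34, 2001.

[5] E. Koutsoupias and C. Papadimitriou, "Worst-case equilibria," in *Proc. STACS*, 1999.

[6] R. Kleinberg, G. Piliouras, and É. Tardos, "Multiplicative updates outperform generic no-regret learning in congestion games," in *Proc. STOC*, 2009.

[7] I. Panageas and G. Piliouras, "Average case performance of replicator dynamics in potential games via computing regions of attraction," in *Proc. EC*, 2016.

[8] T. Roughgarden, "Barriers to near-optimal equilibria," in *Proc. FOCS*, 2014.

[9] P. Turner, R. Meka, and P. Rigollet, "Balancing Gaussian vectors in high dimension," in *Proc. COLT*, 2020.

[10] D. Gamarnik, E. C. Kızıldağ, W. Perkins, and C. Xu, "Algorithms and barriers in the symmetric binary perceptron model," in *Proc. FOCS*, 2022.

[11] E. C. Kızıldağ and S. Li, "Stable and online algorithms for random matrix discrepancy," arXiv:2610.01591, 2026.

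[12] B. Huang and M. Sellke, "Tight Lipschitz hardness for optimizing mean field spin glasses," in *Proc. FOCS*, 2022.

[13] B. Huang, M. Sellke, and N. Sun, "Algorithmic threshold for high-dimensional projection pursuit I: General theory," arXiv:2608.29416, 2026.

[14] M. Sellke, "The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses," *Comm. Pure Appl. Math.*, vol. 77, 2024.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] E. Subag, "Free energy landscapes in spherical spin glasses," *Duke Math. J.*, vol. 173, 2024.

[17] S. B. Korada and A. Montanari, "Applications of the Lindeberg principle in communications and statistical learning," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[18] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1317. Springer, 1988.
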